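# Estimating Stochastic Linear Combinations of Non-linear Regressions When the Coefficients Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic linear combination of non-linear regressions, each response is a sum of $k$ single-index terms on $\mathbb R^p$ with fresh random coefficients. Existing estimators read these coefficients. We ask what happens when they are never observed. For the ReLU link, Gaussian covariates, sub-Gaussian coefficients and arbitrary unit index vectors, there are exactly three regimes.

- If the coefficient law is asymmetric, the indices can be located to within an angle $\phi$ in time $\mathrm{poly}(p,k,1/\phi)$.
- If it is Gaussian, they cannot be located at all.
- For every other symmetric law, with $p$ and $k$ polynomially related, the optimal sample size is
$$\exp\Big((1+o(1))\frac{\log^2k}{\operatorname{artanh}(\sin\phi)}\Big).$$

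The constant in this exponent does not depend on the law. The classification extends to the leaky ReLU, absolute value and linear links.

## 1. Introduction

Wang, Guo, Guan, Li and Xu [1] studied regressions that are mixed by random coefficients, each sample revealing its own coefficients. We keep their response and withhold the coefficients.

**Definition 1 (Hidden-coefficient model).** Let $B=(\beta_j)$ be an unknown nonempty list of at most $k$ unit vectors in $\mathbb R^p$, with repetitions allowed. The response is
$$y=\sum_j z_jf(\langle\beta_j,x\rangle)+\epsilon,\tag{1}$$
where $x$, $\epsilon$ and the $z_j$ are independent, and the $z_j$ are identically distributed with mean $0$ and variance $1$. The learner knows $k$, $f$ and these distributions, and sees $n$ independent copies of $(x,y)$ only.

The order of the $\beta_j$ is lost, and for some links so are their signs. We therefore put $\angle(u,v)=\arccos|\langle u,v\rangle|$. A set $S$ of unit vectors *locates $B$ at resolution* $\phi\in(0,\pi/2)$ if it contains every $\beta_j$, and each $u\in S$ has $\angle(u,\beta_j)<\phi$ for some $j$. Up to a factor of two in $\phi$, this is estimation of the lines $\mathbb R\beta_j$ in Hausdorff distance. Let $n^*=n^*(p,k,\phi)$ be the least sample size at which some estimator succeeds with probability at least $2/3$ for every $B$.

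The model has several readings: (1) it is a two-layer network whose output weights are resampled at each query; (2) for linear $f$, it is overcomplete independent component analysis (ICA) seen through one random projection per sample; (3) for random signs $z_j$, it is a mixture of up to $2^k$ regressions.

The estimator of [1] rests on Stein's identity $\mathbb E[z_jyx]=\mathbb E[f']\beta_j$ for standard Gaussian $x$, which uses only the mean and variance of $z_j$. Without $z_j$ this statistic is unavailable, and $\mathbb E[y\mid x]=0$. This raises the question:

**Can the indices be estimated without the coefficients, and which property of the coefficient law decides the cost?**

The deciding property is symmetry. Stated for ReLU, our contributions are as follows.

1. For every asymmetric law, there is a polynomial-time estimator that needs no separation or rank condition (Theorem 2).
2. For the Gaussian law, $n^*=\infty$ (Theorem 3).
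3. For every other symmetric law, we determine $\log n^*$ with its leading constant (Theorem 4). This is our main result. In particular, a biased coin gives a polynomial-time problem and a fair coin needs $k^{\Theta(\log k)}$ samples.
4. Under symmetry, even finding one vector with constant correlation to one index needs $k^{\Omega(\log k)}$ samples (Theorem 5).

Section 2 discusses earlier work and Section 3 fixes the assumptions. Sections 4 and 5 treat the asymmetric and symmetric cases. Section 6 contains the proofs and Section 7 concludes.

## 2. Related Work

With observed coefficients, (1) is a varying index coefficient model [2]. Estimators based on Stein's identity appear in [1, 3], and they use $z_j$ explicitly. We know of no earlier analysis of Definition 1.

For linear $f$ the closest subject is ICA. Non-Gaussian sources make overcomplete ICA identifiable [4], and efficient algorithms exist when tensor powers of the mixing vectors are well conditioned [5]. Anderson et al. [6] obtained exponential lower bounds in low dimension by Poissonizing nearly indistinguishable Gaussian mixtures. Our lower bound holds for every fixed symmetric sub-Gaussian law, and for the non-Gaussian ones its exponent is exact. Pairing a Chebyshev test with moment matching is a known strategy; see Wu and Yang [7].

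Algorithm 1 follows the implicit moment method of Liu and Li [8] and Diakonikolas and Kane [9]. Positive ReLU networks with *fixed* output weights were recently learned in fully polynomial time [10, 11], and tensor trains were applied to mixtures of linear regressions in [12]. We claim no novelty for this general scheme. Our contribution there is to identify when model (1) supplies the required moments at polynomial cost. We include a full proof because we need the indices themselves.

## 3. Preliminaries

**Assumption 1.** $x\sim\mathcal N(0,I_p)$, the law of $z_j$ is sub-Gaussian, and $\epsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$.

**Assumption 2.** $f(t)=\max(t,at)$ for some $a\in[-1,1]$.

The values $a=0,1,-1$ give the ReLU, linear and absolute value links. Both assumptions hold throughout, except that Theorem 6 uses the sigmoid link.

**Definition 2 (Pair coefficient).** Let $w=z_1-az_2$.

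Given $x$, two units with indices $\beta$ and $-\beta$ together contribute a term distributed as $|\langle\beta,x\rangle|\,w$. The cumulants of $w$ are $\kappa_r(w)=(1+(-a)^r)\kappa_r(z_1)$. Hence $w$ is symmetric exactly when $z_1$ is symmetric or $a=1$. By Cramér's theorem, $w$ is Gaussian exactly when $z_1$ is.

**Notations.** Constants $c,C>0$ may depend on $a$, $\sigma$ and the law of $z_1$. We write $G$ for a standard normal variable, $\varphi$ for its density, $h_s=He_s/\sqrt{s!}$ for the orthonormal Hermite polynomials, and $T_m$ for the Chebyshev polynomials. The law of $(x,y)$ is $P_B$, and $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Put
$$\gamma=\operatorname{artanh}(\sin\phi),\qquad\text{so that}\quad\cosh\gamma=1/\cos\phi\quad\text{and}\quad\gamma\ge\phi.$$
Call $B,B'$ *separated* if some vector of one list is at angle at least $\phi$ from every vector of the other. Let $\Delta$ be the infimum of $\mathsf H(P_B,P_{B'})$ over separated pairs.

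**Lemma 1** (Le Cam and Birgé; see [13]). *For a finite family $\mathcal Q$ of distributions and $n$ samples from any $P$, some estimator $\hat Q\in\mathcal Q$ satisfies, with probability at least $0.9$,*
$$\mathsf H(P,\hat Q)\le C\min_{Q\in\mathcal Q}\mathsf H(P,Q)+C\sqrt{\log(2|\mathcal Q|)/n}.$$

**Lemma 2.** *For any 1-Lipschitz link, $\frac19\Delta^{-2}\le n^*\le Cpk\,\Delta^{-2}\log(Ck/\Delta)$.*

**Lemma 3.** *If $w$ is not Gaussian, then for every large integer $r_0$ there is $r\in[r_0,r_0+C]$ with $|\kappa_r(w)|\ge1$.*

## 4. Asymmetric Case

Let $K_r(x)$ be the $r$-th cumulant of $y$ given $x$. The classification comes from one identity.

**Theorem 1.** *For $r\ge3$, even $s\ge0$ and a unit vector $u$,*
$$\mathbb E[K_r(x)h_s(\langle u,x\rangle)]=\lambda_{r,s}\sum_j\langle\beta_j,u\rangle^s,\qquad\lambda_{r,s}=\frac{\kappa_r(w)\,\mathbb E|G|^r}{2\sqrt{s!}}\prod_{i=0}^{s/2-1}(r-2i).$$

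*(a) If $r$ is odd and $\kappa_r(w)\ne0$, then $|\lambda_{r,s}|\ge c_rs^{-(r+2)/2}$ for all even $s\ge2$.*

*(b) If $r$ is even, then $|\lambda_{r,s}|\ge|\kappa_r(w)|/2$ for $s\le r$, and $\lambda_{r,s}=0$ for $s>r$.*

Thus one odd cumulant carries every even moment of the indices. An even cumulant carries them only up to its own order.

High-order moments must be handled implicitly. A *train* of order $s$ and width $k$ is a tensor $A$ given by
$$\langle A,\xi_1\otimes\dots\otimes\xi_s\rangle=A_1(\xi_1)\cdots A_s(\xi_s),$$
where each $A_i$ is a linear map from $\mathbb R^p$ to matrices of size at most $k\times k$. Tensor norms are Euclidean.

**Lemma 4.** *Let $w$ be asymmetric, and let $A$ be a unit-norm train of even order $s$ and width $k$. Then $\sum_j\langle\beta_j^{\otimes s},A\rangle$ can be estimated within $\eta$, with probability at least $1-\delta$, using $\mathrm{poly}(p,k,s,1/\eta,1/\delta)$ samples and operations.*

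For $\omega=(i,i',\varsigma)\in[p]^2\times\{\pm1\}$, let $g_\omega=(e_i+\varsigma e_{i'})/(2\sqrt p)$. These vectors satisfy $\sum_\omega g_\omega g_\omega^\top=I$.

**Algorithm 1.** Set $s=2\lceil4\phi^{-2}\log4k\rceil$, $t_*=16sp^2$, $\eta=1/(32t_*)$ and $V_0=\mathbb R$.

1. For $t=1,\dots,t_*$, consider the compression of $M_t=\sum_j\beta_j^{\otimes t}(\beta_j^{\otimes t})^\top$ to $V_{t-1}\otimes\mathbb R^p$. Apply Lemma 4 entrywise to obtain a symmetric estimate with operator-norm error at most $\eta$. Let $V_t$ be spanned by its top $k$ orthonormal eigenvectors, or by all of them if there are fewer.
2. Produce $\lceil3k\log10k\rceil$ candidates independently, as follows. Choose a basis vector $A$ of $V_{t_*}$ uniformly. Draw $(\omega_1,\dots,\omega_{t_*})$ with probability $\langle A,g_{\omega_1}\otimes\dots\otimes g_{\omega_{t_*}}\rangle^2$. Put $\hat M=\frac p{t_*}\sum_t\varsigma_te_{i_t}e_{i'_t}^\top$, and take a unit vector $u$ maximizing $u^\top\hat Mu$.
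3. Estimate each candidate's score $\sum_j\langle\beta_j,u\rangle^s$ within $1/8$. Keep those whose estimate is at least $1/2$.
4. Return the unit vectors within angle $\phi/2$ of a kept candidate.

Step 2 simulates quantum state tomography on the tensor factors.

**Theorem 2.** *If $w$ is asymmetric, Algorithm 1 locates every $B$ at resolution $\phi$ with probability at least $0.8$, using $\mathrm{poly}(p,k,1/\phi)$ samples and operations.*

**Time Complexity Analysis.** We count real arithmetic operations, and allow Gaussian sampling and symmetric eigendecomposition. The basis of $V_t$ is stored in coordinates of $V_{t-1}\otimes\mathbb R^p$. Every tensor passed to Lemma 4 is therefore a train of width $k$, and every matrix has size at most $kp$.

In Step 2 we draw $\omega_{t_*},\omega_{t_*-1},\dots$ in turn. At each turn we choose $\omega$ with probability equal to the squared norm of the contraction of the last factor with $g_\omega$, and then normalize that contraction. It lies in the preceding space, so at most $kp$ coordinates are needed. The degree of the polynomial depends only on the order of the first nonzero odd moment of $z_1$.

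## 5. Symmetric Case

If $w$ is symmetric, then $|\langle\beta,x\rangle|w$ and $\langle\beta,x\rangle w$ have the same conditional law. An antipodal pair of units then behaves exactly like one linear unit.

**Theorem 3.** *If $w$ is Gaussian and $\min(p,k/2)\ge\lceil\cos^{-2}\phi\rceil$, then $n^*=\infty$.*

**Theorem 4.** *Let $w$ be symmetric and not Gaussian. Let $k\to\infty$, with $\phi$ bounded away from $\pi/2$, $\phi\ge k^{-o(1)}$ and $(\phi^{-1}\log k)^{12}\le p\le k^{O(1)}$. Then*
$$\log n^*=(1+o(1))\,\frac{\log^2k}{\operatorname{artanh}(\sin\phi)}.$$

**Remark 1.** The two logarithms have different sources. One index can hide behind the others in all moments up to order about $\gamma^{-1}\log k$. Seeing a cumulant of order $r$ in a sum of $k$ terms costs about $k^r$ samples.

The difficulty remains when only one index is sought, and only roughly.

**Theorem 5.** *Let $w$ be symmetric and fix $\theta\in(0,1)$. There is $c_\theta>0$ with the following property. If $k\to\infty$, $p\ge\log^{12}k$ and $n\le k^{c_\theta\log k}$, then every estimator $\hat u$ with values in the unit sphere satisfies*
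$$\inf_B\Pr\nolimits_B\big(\max_j|\langle\hat u,\beta_j\rangle|\ge\theta\big)\to0.$$

For the sigmoid, the example treated in [1], an antipodal pair does not become linear. The sample size is then polynomial at every fixed resolution.

**Theorem 6.** *If $f(t)=1/(1+e^{-t})$, then for every coefficient law allowed by Assumption 1,*
$$n^*\le pk^3\exp\big(C\phi^{-1}\sqrt{\log2k}\big).$$

## 6. Omitted Proofs

**Proof of Lemma 2.** Let $u$ witness that $B,B'$ are separated. Asking whether $u\in S$ tests $B$ against $B'$ with both errors at most $1/3$. Hence
$$1/3\le\mathrm{TV}(P_B^{\otimes n},P_{B'}^{\otimes n})\le\sqrt n\,\mathsf H(P_B,P_{B'}),$$
which gives the lower bound.

For the upper bound, conditioning on $(x,z)$ shows that moving each index by at most $\delta$ moves $P_B$ by at most $\sqrt k\delta/(2\sigma)$ in $\mathsf H$. Apply Lemma 1 to a net with $\delta=c\Delta/\sqrt k$, which has at most $k(3/\delta)^{pk}$ elements. At the stated sample size, $\mathsf H(P_B,\hat Q)<\Delta/2$ with probability at least $0.9$.

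Output the union of all lists $B'$ with $\mathsf H(P_{B'},\hat Q)<\Delta/2$. On this event the true list is among them, and none of them is separated from it. ∎

**Proof of Lemma 3.** The function $M(\zeta)=\mathbb Ee^{\zeta w}$ is entire of order at most two. By Hadamard's theorem it has a zero, since otherwise $w$ would be Gaussian. Let $\zeta_1,\dots,\zeta_J$ be its distinct zeros of least modulus $R$, with multiplicities $n_i$. Removing these poles from $M'/M$ leaves a function holomorphic on a larger disc, so
$$\frac{R^r\kappa_r(w)}{(r-1)!}=-\sum_in_i(R/\zeta_i)^r+o(1).$$
The Vandermonde matrix of the unimodular numbers $R/\zeta_i$ is invertible. So among any $J$ consecutive values of $r$, one makes the sum at least $c$ in modulus. Finally, $(r-1)!R^{-r}\to\infty$. ∎

**Proof of Theorem 1.** Cumulants add over independent terms, and Gaussian cumulants vanish for $r\ge3$. Hence
$$K_r(x)=\kappa_r(z_1)\sum_jf(\langle\beta_j,x\rangle)^r.$$
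The even part of $\kappa_r(z_1)f(t)^r$ is $\frac12\kappa_r(w)|t|^r$. For unit vectors $\beta,u$ we also have
$$\mathbb E[\psi(\langle\beta,x\rangle)h_s(\langle u,x\rangle)]=\mathbb E[\psi(G)h_s(G)]\langle\beta,u\rangle^s.$$

Take $\psi(t)=|t|^r$ and put $\psi_s=\mathbb E[\psi(G)He_s(G)]$. We have $t\psi'=r\psi$ and $tHe_s=He_{s+1}+sHe_{s-1}$, so Gaussian integration by parts gives $\psi_{s+2}=(r-s)\psi_s$. This proves the formula.

In (a) no factor vanishes, and $|\lambda_{r,s+2}/\lambda_{r,s}|\ge1-(r+2)/(s+2)$ for $s>r$. Multiplying these ratios gives the bound. In (b) a factor vanishes when $s>r$. When $s\le r$, we have $\mathbb EG^r\prod_i(r-2i)\ge(s-1)!!\,s!!=s!$. ∎

**Proof of Lemma 4.** Let $r\ge3$ be the least odd integer with $\kappa_r(z_1)\ne0$. Since $a\ne1$, also $\kappa_r(w)\neq0$. Every partition of $[r]$ has a block of odd size, so the moment–cumulant formula gives $\mathbb E[y^r\mid x]=K_r(x)$.

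We use a discrete iterated Itô integral. Put $N=s^2$. For each sample, draw independent $\zeta_1,\dots,\zeta_N\sim\mathcal N(0,I_p)$ with average $\bar\zeta$, and set $\xi_l=\zeta_l-\bar\zeta+x/\sqrt N$. The $\xi_l$ are independent standard Gaussian vectors with sum $\sqrt Nx$. Define
$$\Gamma=\binom Ns^{-1/2}\sum_{l_1<\dots<l_s}\langle A,\xi_{l_1}\otimes\dots\otimes\xi_{l_s}\rangle.$$
The summands are orthonormal, so $\mathbb E\Gamma^2=1$. The sum equals $F_{s,N}$ in the recursion
$$F_{i,l}=F_{i,l-1}+F_{i-1,l-1}A_i(\xi_l),\qquad F_{0,l}=1,\qquad F_{i,0}=0\ \ (i\ge1),$$
so it is computable in polynomial time.

Applying Stein's identity once in each $\xi_{l_i}$ gives
$$\mathbb E[\psi(\langle\beta,x\rangle)\Gamma]=\tau\,\mathbb E[\psi(G)h_s(G)]\,\langle\beta^{\otimes s},A\rangle,\qquad\tau^2=\prod_{i=0}^{s-1}(1-i/N)\ge\tfrac12.$$
This holds for polynomial $\psi$, and then for all $\psi\in L^2(\varphi)$ by density. Therefore
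$$\mathbb E[y^r\Gamma]=\tau\lambda_{r,s}\sum_j\langle\beta_j^{\otimes s},A\rangle.$$

Let $Y=(Ck)^r\ge\|y^r\|_4$. Clip $y^r$ at $\pm Yn^{1/4}$, multiply by $\Gamma$, and average over $n$ samples. Clipping changes $y^r$ by at most $y^{2r}/(Yn^{1/4})$, so by Cauchy–Schwarz the bias is at most $Yn^{-1/4}$. The standard deviation is also at most $Yn^{-1/4}$. Divide by $\tau\lambda_{r,s}$, and use Theorem 1(a) and Chebyshev's inequality. ∎

**Proof of Theorem 2.** Use fresh samples for each call to Lemma 4, with total failure probability at most $0.1$. Suppose all calls succeed, and fix $j$.

Let $\Pi_t$ project onto $V_t$, and put $E_t=\Pi_{t-1}\otimes I-\Pi_t$. Since $M_t$ has rank at most $k$, every discarded eigenvalue in Step 1 is at most $\eta$. Thus $E_tM_tE_t\preceq2\eta I$. As $M_t$ is a sum of positive semidefinite terms, $\|E_t\beta_j^{\otimes t}\|^2\le2\eta$. Moreover,
$$\|\Pi_t\beta_j^{\otimes t}\|^2=\|\Pi_{t-1}\beta_j^{\otimes(t-1)}\|^2-\|E_t\beta_j^{\otimes t}\|^2.$$
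Hence $v=\beta_j^{\otimes t_*}$ satisfies $\|v-\Pi_{t_*}v\|^2\le2\eta t_*=1/16$.

Suppose first that Step 2 were run with $A=v$. The $\omega_t$ would be independent, with probabilities $(\beta_{j,i}+\varsigma\beta_{j,i'})^2/(4p)$. Then $\mathbb E\hat M=\beta_j\beta_j^\top$ and $\mathbb E\|\hat M-\beta_j\beta_j^\top\|_F^2\le p^2/t_*$. So the event
$$\mathcal E_j=\{\|\hat M-\beta_j\beta_j^\top\|_F\le2p/\sqrt{t_*}\}$$
would have probability at least $3/4$.

Write $g_{\boldsymbol\omega}=\bigotimes_tg_{\omega_t}$. These vectors also resolve the identity. For the actual draw, the triangle inequality in $\ell^2(\mathcal E_j)$ gives
$$\Pr(\mathcal E_j)\ge\frac1k\sum_{\boldsymbol\omega\in\mathcal E_j}\|\Pi_{t_*}g_{\boldsymbol\omega}\|^2\ge\frac1k\sum_{\boldsymbol\omega\in\mathcal E_j}\langle g_{\boldsymbol\omega},\Pi_{t_*}v\rangle^2\ge\frac{(\sqrt{3/4}-1/4)^2}k\ge\frac1{3k}.$$
With probability at least $0.9$, every $\mathcal E_j$ therefore occurs in some repetition.

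The candidate minimizes $\|\hat M-uu^\top\|_F$ over unit vectors. On $\mathcal E_j$ this gives $\sin^2\angle(u,\beta_j)\le8p^2/t_*$, and hence $\langle u,\beta_j\rangle^s\ge3/4$. Such a candidate is kept.

Finally, $\cos^s(\phi/2)\le e^{-s\phi^2/8}\le1/(4k)$. So this candidate is within $\phi/2$ of $\beta_j$. The same inequality shows that any candidate at angle at least $\phi/2$ from all indices has score at most $1/4$ and is discarded. ∎

**Proof of Theorem 3.** Let $d=\lceil\cos^{-2}\phi\rceil$, and let $B$ consist of an orthonormal basis of $\mathbb R^d\subseteq\mathbb R^p$ together with its negatives. Given $x$, the response is centered normal with variance $(1+a^2)\sum_{i\le d}x_i^2+\sigma^2$, whatever the basis. The standard basis and a basis containing $d^{-1/2}(1,\dots,1)$ give separated lists. Thus $\Delta=0$. ∎

**Proof of Theorem 4, upper bound.** Here constants may also depend on the distance from $\phi$ to $\pi/2$. Let $u\in B$ be at angle at least $\phi$ from all vectors of $B'=(\beta'_j)$. Put
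$$m=\Big\lceil\frac{\log8k}{2\gamma}\Big\rceil,\qquad q(t)=T_m(t/\cos\phi)^2.$$
Then $q\ge0$, $q(\langle u,\beta'_j\rangle)\le1$, and $q(1)=\cosh^2(m\gamma)\ge2k$. The sums of $q(\langle u,\cdot\rangle)$ over the two lists thus differ by at least $k$.

The polynomial $q$ is even, and its coefficients have absolute sum at most $(3/\cos\phi)^{2m}$. So for some even $s\le2m$,
$$\Big|\sum_j\langle u,\beta_j\rangle^s-\sum_j\langle u,\beta'_j\rangle^s\Big|\ge C^{-m}.$$
By Lemma 3, choose $r\in[2m,2m+C]$ with $|\kappa_r(w)|\ge1$. Symmetry forces $r$ to be even. By Theorem 1(b), the two values of $\mathbb E[K_r(x)h_s(\langle u,x\rangle)]$ differ by at least $C^{-m}/2$.

To turn this into a Hellinger bound, let $y_1,\dots,y_r$ be conditionally independent responses at the same $x$. They are used only in the analysis. Summing over partitions $\pi=\{\pi_1,\dots,\pi_b\}$ of $[r]$, put
$$\Psi=h_s(\langle u,x\rangle)\sum_\pi(-1)^{b-1}(b-1)!\prod_{i\le b}y_i^{|\pi_i|}.$$
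Then $\mathbb E\Psi=\mathbb E[K_r(x)h_s(\langle u,x\rangle)]$.

Sub-Gaussianity given $x$ yields $\|y\|_{4r}\le Cr\sqrt k$, and hypercontractivity yields $\|h_s(G)\|_4\le3^{s/2}$. By Hölder's inequality, $\|\Psi\|_2\le(Cr)^{3r}k^{r/2}$ under either list. The two laws of $(x,y_1,\dots,y_r)$ are at Hellinger distance at most $\sqrt r\,\mathsf H(P_B,P_{B'})$.

Cauchy–Schwarz gives, for any laws $P,Q$,
$$|\mathbb E_P\Psi-\mathbb E_Q\Psi|\le\big(\|\Psi\|_{L^2(P)}+\|\Psi\|_{L^2(Q)}\big)\mathsf H(P,Q).\tag{2}$$
Hence $\log\Delta^{-2}\le r\log k+O(r\log r)$. Here $r=(1+o(1))\gamma^{-1}\log k$ and $\log r=o(\log k)$. Lemma 2 completes the bound. ∎

The lower bounds need two more lemmas. The first turns matching moments into a Hellinger bound.

**Lemma 5.** *Let $w$ be symmetric and $m\ge1$. Let $(b_j)_{j\le M}$ and $(b'_j)_{j\le M}$ be unit vectors in $\mathbb R^\ell$ with*
$$\sum_jb_j^{\otimes r}=\sum_j{b'_j}^{\otimes r}\quad\text{for even }r\le2m,\qquad\sum_jb_jb_j^\top\succeq\Lambda I.$$
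*Put $D=m\log k$ and $L=\lceil D^5\rceil$. Suppose that $\Lambda\ge L$, $2LM\le k$ and $L\ell\le p$. Form $B$ by placing the vectors $\pm b_j$ in each of $L$ disjoint coordinate blocks, and form $B'$ likewise from $\pm b'_j$. Then for large $k$,*
$$\mathsf H^2(P_B,P_{B'})\le k^2(CD^2/\Lambda)^{2m+2}+e^{-cD^2}.$$

**Proof.** Let $\chi$ be the characteristic function of $w$. Fix $t_0>0$ such that $\log\chi$ is holomorphic near the disc $|t|\le2t_0$, and $0<\chi(t)\le e^{-\operatorname{Var}(w)t^2/4}$ for real $|t|\le t_0$. The Taylor series of $\log\chi$ is even. For $|t|\le t_0$, its tail from order $r$ is at most $(C|t|)^r$ in modulus.

Let $\alpha_j$ be the $LM$ inner products of $x$ with the copies of the $b_j$. Given $x$, the response has characteristic function
$$\Phi(t)=e^{-\sigma^2t^2/2}\prod_j\chi(t\alpha_j).$$
Primes denote the same objects for $B'$. Let $A$ be the largest of all $|\alpha_j|$ and $|\alpha'_j|$. The two conditional variances are equal, with common value
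$$v^2=\operatorname{Var}(w)\sum_j\alpha_j^2+\sigma^2\ge\Lambda A^2.$$

*High frequencies.* Keeping one factor from each block gives
$$\mathbb E|\Phi(t)|\le e^{-\sigma^2t^2/2}\big(\mathbb E\chi(tG)^2\big)^{L/2}.$$
If $\tilde w$ is an independent copy of $w$, then $\mathbb E\chi(tG)^2=\mathbb Ee^{-t^2(w-\tilde w)^2/2}$. This decreases in $|t|$ and is at most $1-c/D^2$ at $t=t_0/D$. Therefore
$$\mathbb E\int_{|t|>t_0/D}(|\Phi|+|\Phi'|)\,dt\le Ce^{-cD^3}.$$
Call $x$ *good* if this integral is at most $e^{-D^2}$ and $A\le D$. Since $D\ge\log k$, the remaining $x$ have probability at most $e^{-cD^2}$.

Fix a good $x$. Then $v\le C\sqrt kD$, and $|\Phi(t)|\le e^{-v^2t^2/4}$ for $|t|\le t_0/D$. Consequently
$$\int_{|t|>D}|\Phi(t/v)|\,dt\le\int_{|t|>D}e^{-t^2/4}dt+ve^{-D^2}\le e^{-D^2/5},\tag{3}$$
and the same holds for $\Phi'$.

*Low frequencies.* For complex $|t|\le2D$ we have $|t|A/v\le2D/\sqrt\Lambda\le t_0$. Hence $\Phi(t/v)=e^{-t^2/2+R(t)}$ with $R$ holomorphic, and similarly for $\Phi'$. The Taylor terms of order at most $2m$ agree, so
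$$|R|,|R'|\le CD^4/\Lambda=o(1),\qquad|R-R'|\le\eta:=k(CD/\sqrt\Lambda)^{2m+2}.$$

*Densities.* Let $q$ be the conditional density of $y/v$, and let $|\xi|\le D/4$. Apply Fourier inversion, discard $|t|>D$ using (3), and shift the segment $[-D,D]$ by $-i\xi$. The vertical sides contribute $O(De^{-D^2/2})$. This gives
$$q(\xi)=\varphi(\xi)\int_{-D}^D\varphi(t)e^{R(t-i\xi)}dt+O(e^{-D^2/5}),$$
and likewise for $q'$. Since $\varphi(\xi)\ge ce^{-D^2/32}$, on this range we have
$$q\ge\varphi/2,\qquad|q-q'|\le2\eta\varphi+Ce^{-D^2/5}.$$
The range therefore contributes at most $\int(q-q')^2/q\le16\eta^2+e^{-cD^2}$ to the squared Hellinger distance.

Given $x$, the variable $y/v$ is sub-Gaussian with a constant independent of $x$. So $|\xi|>D/4$ contributes at most $e^{-cD^2}$. Averaging over $x$ proves the lemma. ∎

The second lemma shows that the degree of the Chebyshev test above is asymptotically optimal. It uses the classical fact that para-orthogonal polynomials have all their zeros on the unit circle [14], which we reprove in the case needed.

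**Lemma 6.** *Let $m\ge1$, $J=\lceil2me^{2m\gamma}\rceil$ and $N=(2m+1)J$. There are two lists of $2N$ unit vectors in $\mathbb R^2$ that satisfy the displayed hypotheses of Lemma 5 with $\Lambda=(N-1)\cos^2\phi$. One contains $e_1$, and every vector of the other is at angle at least $\phi$ from $e_1$.*

**Proof.** For $1\le l\le m$ put $\mu_l=\cosh(2l\gamma)/J\le1/(2m)$. Let $Q$ be the degree-$m$ Taylor polynomial of $\exp(-\sum_{l\le m}\mu_l\zeta^l/l)$. On the closed unit disc, $|Q-1|\le e^{1/2}-1<1$. Define
$$F(\zeta)=Q(\zeta)+\zeta^{2m+1}Q(1/\zeta).$$
The ratio of the second term to the first is holomorphic in the disc, vanishes at $0$, and has modulus one on the circle. So $F$ has no zero inside the circle. As $F$ is self-reciprocal, it has none outside. Thus
$$F(\zeta)=\prod_{j=1}^{2m+1}(1-e^{i\theta_j}\zeta).$$
Since $F\equiv Q$ modulo $\zeta^{m+1}$, comparing logarithms gives $\sum_je^{il\theta_j}=\mu_l$ for $1\le l\le m$.

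Let $X$ consist of the numbers $\cos\theta_j$, each repeated $J$ times. Let $X'$ consist of $\cosh2\gamma$ and the numbers $\cos(2\pi j/(N-1))$ for $1\le j\le N-1$. Both multisets have $N$ elements, and $T_l$ sums to $\cosh(2l\gamma)$ over each for $1\le l\le m$. Every polynomial of degree at most $m$ therefore has the same sum over $X$ and $X'$.

Replace each number $t$ by the two unit vectors
$$\big(\sqrt\rho,\ \pm\sqrt{1-\rho}\big),\qquad\rho=\tfrac12(1+t)\cos^2\phi.$$
A monomial of even degree at most $2m$ either cancels between the two signs or is a polynomial in $t$ of degree at most $m$. So the even moments agree.

The number $\cosh2\gamma$ gives $\rho=1$, that is, the vector $e_1$. Every $t\le1$ gives $\rho\le\cos^2\phi$. The second-moment matrix is diagonal, and the $N-1$ cosines in $X'$, which sum to zero, contribute at least $(N-1)\cos^2\phi$ to each diagonal entry. ∎

**Proof of Theorem 4, lower bound.** Fix $\delta\in(0,1)$, and apply Lemma 6 with
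$$m=\Big\lfloor\frac{(1-\delta)\log k}{2\gamma}\Big\rfloor.$$
Then $m$, $D$ and $L$ are $k^{o(1)}$, while $N$ and $\Lambda$ are $k^{1-\delta+o(1)}$. Also $2L\le(\phi^{-1}\log k)^{12}\le p$ for large $k$. Lemma 5 therefore applies, and the lists it produces are separated. Since $D^2\gg m\log k$,
$$\log\Delta^{-2}\ge(1-\delta-o(1))\,2m\log k=\big((1-\delta)^2-o(1)\big)\frac{\log^2k}\gamma.$$
Apply Lemma 2 and let $\delta\to0$. ∎

**Proof of Theorem 5.** Put $\ell=\lceil4\theta^{-2}\log k\rceil$ and $d=\lfloor\frac12\log_2k\rfloor$. Take $m=\lfloor c'\log k\rfloor$, with $c'=c'(\theta)$ small enough that $(e\ell/2m)^{2m}<2^d$.

By the Gilbert–Varshamov greedy construction, choose $\nu_1,\dots,\nu_\ell\in\mathbb F_2^d$, each avoiding all sums of at most $2m-1$ earlier ones. Any $2m$ of them are linearly independent. For $\varsigma\in\{\pm1\}^\ell$ define the list
$$b^\varsigma_j=\ell^{-1/2}\big(\varsigma_i(-1)^{\langle\nu_i,j\rangle}\big)_{i\le\ell},\qquad j\in\mathbb F_2^d.$$
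For uniform $j$, the signs of the coordinates are uniform and $2m$-wise independent. So the moments of order at most $2m$ do not depend on $\varsigma$, and we may take $\Lambda=2^d/\ell\ge k^{1/3}$.

Here $L\ell=O(\log^{11}k)\le p$. Lemma 5 thus gives lists $B_\varsigma$ with
$$\mathsf H^2(P_{B_\varsigma},P_{B_{\mathbf1}})\le k^{-2c_\theta\log k}$$
for some $c_\theta>0$. For $n\le k^{c_\theta\log k}$, replacing the data by data from $B_{\mathbf1}$ changes every probability by $o(1)$.

Draw $\varsigma$ uniformly. After the replacement, $\hat u$ is independent of $\varsigma$. Hoeffding's inequality and a union bound show that its success probability is at most $2ke^{-\theta^2\ell/2}\le2/k$. ∎

**Proof of Theorem 6.** We have $f^2=f-f'$, and $f-\frac12$ is odd. So for even $s\ge2$,
$$\mathbb E[y^2h_s(\langle u,x\rangle)]=-\mathbb E[f'(G)h_s(G)]\sum_j\langle\beta_j,u\rangle^s.$$
The Fourier transform of $f'$ is $\pi t/\sinh(\pi t)\ge e^{-\pi|t|}$. Let $R^2$ be chi-squared with $s+1$ degrees of freedom. Parseval's identity and Jensen's inequality give
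$$|\mathbb E[f'(G)h_s(G)]|=\frac{(s-1)!!}{\sqrt{2\pi\,s!}}\,\mathbb E\frac{\pi R}{\sinh\pi R}\ge\frac{e^{-\pi\sqrt{s+1}}}{\sqrt{2\pi s}}.$$

Take $s=2\lceil\phi^{-2}\log2k\rceil$, and let $u$ witness the separation of two lists. The sum $\sum_j\langle\beta_j,u\rangle^s$ is at least $1$ for one list and at most $1/2$ for the other. Since $\mathbb E[y^4\mid x]\le Ck^2$, inequality (2) gives $\Delta\ge k^{-1}e^{-C\sqrt s}$. Lemma 2 finishes the proof. ∎

## 7. Conclusion

With hidden coefficients and the link $\max(t,at)$, the law of $z_1-az_2$ decides the worst-case cost of locating the indices. Polynomial time is possible exactly when this law is asymmetric. Otherwise the sample size is infinite for the Gaussian law, and quasi-polynomial with a universal exponent for all other laws.

Three questions remain open.

1. The estimators in Theorems 4 and 6 search a net, so those theorems bound samples only. Can the running time be made polynomial in the sample size?
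2. Our lower bounds use antipodal pairs. What is the computational cost for ReLU with symmetric coefficients when no two indices are nearly parallel or antipodal?
3. We recover the lines spanned by unit indices. What are the rates for signs, multiplicities and unknown norms?
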